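# High-fidelity evaluations in the training phase of multi-fidelity importance sampling: matching bounds for Gaussian targets with unknown mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity importance sampling fits a biasing density to a surrogate model and calls the high-fidelity model only afterwards, to compute weights. We study what is gained by moving $n$ high-fidelity evaluations into the fit. The target is a Gaussian with unknown mean in high dimension $d$, and both models return only values of the un-normalized log-density. The surrogate error is an arbitrary fixed function under a quadratic envelope of size $\Delta$. With $M$ surrogate evaluations and $n\le d/2$, the worst-case value of $\log(1+\chi^2)$ between target and biasing density is at least $c\min\{\Delta^2/(n+\log M),d\}-C$. For deterministic training, $n$ can be deleted from this bound. Our main result is that randomized training attains $O(\Delta^2/n)$ for $n\le d^{1/20}$, with $M$ quasi-polynomial in $d$ and no limit on arithmetic. In this range, $O(\Delta^2)$ high-fidelity values achieve what the surrogate alone needs $e^{c\Delta^2}$ evaluations to do. For suitably normalized linear Bayesian inverse problems, where the covariance is unknown too, a polynomial-time procedure needs $\Delta^4\log^{O(1)}\Delta$ high-fidelity evaluations in any dimension.

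**Keywords:** multi-fidelity methods, importance sampling, query complexity, inexact oracles, Bayesian inverse problems

## 1 Introduction

A surrogate that is used alongside a high-fidelity model may be inaccurate, because the high-fidelity model can correct it. Alsup and Peherstorfer [1] quantify this for multi-fidelity importance sampling (MFIS) [2]. They fit a Laplace approximation with $M$ surrogate evaluations, re-weight $m$ samples with the high-fidelity density, and choose the fidelity that minimizes the total cost. Their bound on $m$ is exponential in the surrogate error. This work shows how far that dependence can be improved for Gaussian targets when only density values are available. An exponential penalty is unavoidable if training uses the surrogate alone. It remains unavoidable if deterministic training is also given $d/2$ high-fidelity evaluations. With randomized training and sufficiently high dimension, the penalty becomes quadratic, and we prove that this order is optimal. The high-fidelity values are far too few to determine the $d$ unknown parameters. Their role is to indicate where the surrogate should be evaluated so that its errors cancel.

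Three lines of earlier work are related. First, the sample size of importance sampling with a given biasing density is studied in [3, 4, 5]. These results do not account for the cost of finding the density. Second, Singer and Vondrák [6] and Li and Risteski [7] prove superpolynomial lower bounds for convex optimization with bounded evaluation errors, and Filmus, Moran and Nesterova [8] study the reconstruction of a point from linear queries with bounded errors. These are the closest query models, but they have no second, exact oracle. Third, there are lower bounds for multi-fidelity optimization [9, 10] and for sampling with a single exact oracle [11]. We know of no earlier result in which $o(d)$ exact values remove a barrier of the kind found in [6, 7].

Our lower bound uses the device of [6, 7]: the surrogate agrees with an uninformative function wherever its error budget allows. Most of the work lies in showing that this bound is attained. The first ingredient is a rule for averaging Gaussian-smoothed surrogate gradients [12] so that their errors do not accumulate. It is analyzed as in Blackwell's approachability theorem [13], and it needs gradients at points that depend on the unknown mean. The second ingredient obtains all these gradients from a single noisy observation of the mean. It combines extrapolation in the noise level (cf. [14]), a counting argument of the type used for the statistical query dimension [15], and added noise that makes reuse of the observation safe, as in adaptive data analysis [16].

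Section 2 formulates the problem. Section 3 proves the matching bounds for an unknown mean. Section 4 treats linear Bayesian inverse problems with unknown mean and covariance. The results are theoretical, and constants have not been optimized.

## 2 Biasing densities and problem formulation

Section 2.1 fixes the targets and surrogates, Section 2.2 recalls the role of the $\chi^2$ divergence, and Section 2.3 defines training procedures.

### 2.1 Targets and surrogates

The target is $p\propto e^{-\Phi}$ on $\mathbb R^d$, and $\Phi_h$ is a surrogate potential. Vectors, matrices and tensors carry the Euclidean (Frobenius) norm. The symbols $c,C,d_0$ denote positive universal constants, which may change between occurrences, and $Z$ is a standard Gaussian vector.

**Assumption 1 (Surrogate error).** The potential $\Phi_h$ is in $\mathcal C^2$, and for known $\delta,\tau_0>0$,
$$|\Phi_h(\theta)-\Phi(\theta)|\le\delta\,(\|\theta\|^2+\tau_0)\qquad\text{for all }\theta .$$

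This is the two-sided form of the hypothesis in [1, Theorem 1]. A two-sided bound of this form is derived from the forward-model error in the proof of [1, Theorem 3]. We measure the error by
$$\Delta=\delta\sqrt{\tau_0d}.$$
For $\tau_0=d$, the permitted error on the sphere $\|\theta\|^2=d$ is $2\Delta$.

**Assumption 2 (Unknown mean).** The target is $N(\mu,I)$, so that $\Phi(\theta)=\frac12\|\theta\|^2-\langle\mu,\theta\rangle+\text{const}$.

### 2.2 Error of the estimator

Let $\hat f_m$ be the self-normalized importance sampling estimator based on $m$ independent samples from $q$. By [3, Theorem 2.1], for $|f|\le1$,
$$\mathbb E\big(\hat f_m-\mathbb E_pf\big)^2\le\frac4m\big(1+\chi^2(p\,\|\,q)\big),\qquad 1+\chi^2(p\,\|\,q)=\int\frac{p^2}{q}.\tag{1}$$
As in [1], we say that $m$ samples *meet the tolerance* $\epsilon$ if this bound is at most $\epsilon$.

### 2.3 Problem formulation

An *$(n,M)$-procedure* evaluates $\Phi$ at no more than $n$ points and $\Phi_h$ at no more than $M$ points, adaptively and in any order. It then outputs a probability density $q$ of any form. The procedure may be randomized, and the pair $(\Phi,\Phi_h)$ is fixed before its random choices are made. Only evaluations are counted unless we say otherwise.

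The finite-difference Laplace fit of [1] is a deterministic $(0,M)$-procedure. We ask how small $\chi^2(p\,\|\,q)$ can be made in the worst case. High-fidelity gradients, access to the full model output, and Markov chain estimators are outside this formulation.

## 3 Trading off high-fidelity evaluations between training and sampling

Assumptions 1 and 2 hold throughout this section. Section 3.1 proves the lower bound, and Section 3.2 states the upper bound. Sections 3.3 and 3.4 develop its two ingredients, which Section 3.5 combines. Section 3.6 derives the total number of high-fidelity evaluations.

### 3.1 A lower bound on the $\chi^2$ divergence

**Theorem 1.** *Let $d\ge d_0$, $n\le d/2$ and $M\ge2$. For every $(n,M)$-procedure there is a pair $(\Phi,\Phi_h)$ satisfying Assumptions 1 and 2, with $\|\mu\|^2\le d$, for which with probability at least $0.9$*
$$\log\big(1+\chi^2(p\,\|\,q)\big)\ \ge\ L:=c\min\Big\{\frac{\Delta^2}{n+\log M},\,d\Big\}-C.\tag{2}$$
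*On the same event there is an indicator function $f$, depending on $\mu$ and the training run, whose estimator has mean-squared error at least $1/20$ for all $m\le e^L$. For deterministic procedures, both statements hold with $\log M$ in place of $n+\log M$.*

The statement about $f$ shows that the obstruction is not an artifact of the bound (1).

*Proof.* *Part 1: The surrogate.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Put
$$\Phi(\theta)=\tfrac12\|\theta\|^2-\langle\mu,\theta\rangle,\qquad \Phi_h(\theta)=\tfrac12\|\theta\|^2-\langle\mu,\theta\rangle\,\omega\Big(\frac{\langle\mu,\theta\rangle}{\delta(\|\theta\|^2+\tau_0)}\Big).$$
Assumption 1 holds. Since $2\sqrt{\tau_0}\|\theta\|\le\|\theta\|^2+\tau_0$,
$$|\langle\mu,\theta\rangle|\le\Delta\|\theta\|/\sqrt d\quad\Longrightarrow\quad\Phi_h(\theta)=\tfrac12\|\theta\|^2.\tag{3}$$

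*Part 2: A reference run.* Let $r^2=\min\{c_1\Delta^2/(n+\log M),\,d/2\}$, and draw $\mu\sim N(0,r^2I/d)$. Run the procedure with the true high-fidelity values, but answer each surrogate query by $\frac12\|\theta\|^2$.

After orthogonalization and padding, the high-fidelity queries reveal the coordinates of $\mu$ along $n$ adaptively chosen orthonormal vectors. Write $\mu=\mu_1+w$, where $\mu_1$ is the projection onto their span. By successive Gaussian conditioning, the revealed coordinates are independent $N(0,r^2/d)$ variables. Given the run, $w$ is a centered Gaussian with variance $r^2/d$ in each remaining direction. Define
$$A=\{\theta:\|\theta\|\le3\sqrt d,\ \langle w,\theta\rangle\ge r^2/4\}.$$
Each of the following events has probability at least $0.99$.

1. $\|\mu_1\|^2\le100nr^2/d$, by Markov's inequality.
2. $|\langle w,\theta\rangle|\le r\|\theta\|\sqrt{2\log(200M)/d}$ at all surrogate queries, by a union bound given the run.
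3. $\|w\|^2\ge r^2/4$ and $\|\mu\|^2\le2r^2$, because $d-n\ge d/2$ is large.
4. $q(A)\le100e^{-r^2/288}$, because given the run each fixed $\theta$ lies in $A$ with probability at most $e^{-r^2/288}$.

For small $c_1$, the first two events imply the condition in (3) at every surrogate query. The true run then coincides with the reference run.

*Part 3: The missed set.* For $X\sim p$, the variable $\langle w,X\rangle$ has median $\|w\|^2\ge r^2/4$, and $\mathbb E\|X\|^2\le2d$. Hence $p(A)\ge\frac12-\frac29>\frac14$. The Cauchy–Schwarz inequality gives
$$1+\chi^2(p\,\|\,q)\ge p(A)^2/q(A)\ge e^{r^2/288}/1600 .$$
If $m$ is at most the last quantity, all $m$ samples miss $A$ with probability at least $15/16$. The mean-squared error for $f=\mathbf 1_A$ is then at least $15/256$. By averaging, some fixed $\mu$ gives the four events joint probability at least $0.96$.

For a deterministic procedure, answer the queries to both models by $\frac12\|\theta\|^2$. The span of the high-fidelity queries is then fixed. Take $\mu=w$ orthogonal to it, so that the high-fidelity answers are correct. Now $\mu_1=0$, and the same argument applies with $n$ deleted from the definition of $r$. ∎

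### 3.2 A matching upper bound

The bound (2) leaves open the possibility that one high-fidelity value is worth a constant *factor* in $M$. The next theorem shows that it is.

**Theorem 2.** *Let $d\ge d_0$, let $1\le N\le d^{1/20}$, and let $j$ be an integer with $1\le j\le\log d$. There is a randomized $(n,M)$-procedure with*
$$n\le CN^{1+6/j},\qquad M\le d^{Cj},$$
*such that, under Assumptions 1 and 2, its output $q=N(\hat\mu,I)$ satisfies $\log(1+\chi^2(p\,\|\,q))\le\Delta^2/N$ with probability at least $0.9$.*

The choice $j=\lfloor\log d\rfloor$ gives $n\le CN$. A large fixed $j$ gives polynomial $M$ and an exponent of $N$ arbitrarily close to one. The theorem makes no claim about arithmetic cost.

We first normalize the problem. For a unit vector $u$, set
$$s(u)=\frac{\Phi_h(-\sqrt{\tau_0}u)-\Phi_h(\sqrt{\tau_0}u)}{4\Delta\sqrt{\tau_0}},$$
and extend $s$ by positive homogeneity. With $a=\mu/(2\Delta)$, Assumption 1 gives
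$$s(x)=\langle a,x\rangle+e(x),\qquad|e(x)|\le\|x\|/\sqrt d.\tag{4}$$
One value of $s$ costs two surrogate evaluations. One *exact measurement* $\langle a,x\rangle$ costs two high-fidelity evaluations.

Subtracting a known estimate from $a$ preserves (4). The values of $s$ on the coordinate vectors estimate $a$ to within distance $1$, so we may assume $\|a\|\le1$.

Write $s_\nu(x)=\mathbb E\,s(x+\sqrt\nu Z)$, and define $e_\nu$ likewise. Then $\nabla s_\nu=a+\nabla e_\nu$ and $\nabla e_\nu(x)=\nu^{-1/2}\mathbb E[e(x+\sqrt\nu Z)Z]$. The inequalities of Jensen and Bessel yield
$$e_\nu(x)^2\le\nu+\frac{\|x\|^2}d,\qquad\|\nabla e_\nu(x)\|^2\le1+\frac{\|x\|^2}{\nu d}.\tag{5}$$

### 3.3 Making surrogate errors cancel

Averaging $\nabla s_2$ over points chosen in advance need not help, because the errors $\nabla e_2$ may all point the same way. However, $e_2$ is of order one, so its derivative along a long segment is small on average. We therefore choose each new point near a segment parallel to the error accumulated so far.

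**Lemma 1.** *Let $\lambda_k$ be uniform on $[0,1]$ and $\zeta_k$ standard Gaussian, all independent. Set $S_0=0$ and*
$$X_k=\zeta_k-\lambda_kS_{k-1},\qquad S_k=S_{k-1}+\nabla s_2(X_k)-a.\tag{6}$$
*Then $\mathbb E\|S_k\|^2\le40k$ for $k\le d$.*

*Proof.* Condition on $S=S_{k-1}$, and put $u=\|S\|^2/d$. By (5),
$$\mathbb E\langle\nabla e_2(X_k),S\rangle=\int_0^1\langle\nabla e_3(-\lambda S),S\rangle\,d\lambda=e_3(0)-e_3(-S)\le\sqrt3+\sqrt{3+u}\le\frac{7+u}2,$$
and $\mathbb E\|\nabla e_2(X_k)\|^2\le(3+u)/2$. Thus
$$\mathbb E\|S_k\|^2\le\Big(1+\frac3{2d}\Big)\mathbb E\|S_{k-1}\|^2+8.5 .$$
The claim follows from $8.5\,e^{3/2}<40$. ∎

The average of the first $K$ gradients thus has error $O(K^{-1/2})$, as if the surrogate errors were independent. The iteration cannot be run as it stands, because $X_k$ depends on $a$.

### 3.4 Evaluating the surrogate gradient at an unknown point

We approximate $\nabla s_2(x)$ without knowing $x$, in two steps. Lemma 2 turns a noisy copy of $x$ into a polynomial that is accurate at $x$. Lemma 3 evaluates that polynomial at $x$ from inexact linear measurements.

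For a polynomial map $P:\mathbb R^d\to\mathbb R^d$, define the Hilbert norm
$$[P]_x^2=\sum_{k\ge0}\frac{\|\nabla^kP(x)\|^2}{4^kk!}.$$
It satisfies $\|P(x)\|\le[P]_x$ and $[P(\cdot+w)]_x=[P]_{x+w}$.

**Lemma 2.** *Let $\|a\|\le1$, $1\le j\le\log d$ and $0\le\rho\le\frac14$. From $\rho$, a point $v$ and $d^{Cj}$ values of $s$, one can compute a random polynomial $\hat P$ of degree at most $j$ with the following property. If $v=x+\rho z$, with $x$ fixed and $z$ standard Gaussian, then*
$$\mathbb E\|\hat P(x)-\nabla s_2(x)\|\le C\Big((2\rho)^{j+1}+\frac1d\Big)\Big(1+\frac{\|x\|}{\sqrt d}\Big),\qquad\mathbb E[\hat P-a]_x\le C\Big(1+\frac{\|x\|}{\sqrt d}\Big).$$

*Proof.* *Part 1: Extrapolation.* For $\xi\in\mathbb R^d$, define
$$G(t,\xi)=\nabla s_{2-(1-t)^2\rho^2}\big(v+t(\xi-v)\big),\qquad P(\xi)=\sum_{i=0}^j\frac1{i!}\,\partial_t^iG(0,\xi).$$
Thus $P$ is a polynomial of degree at most $j$. It extrapolates from $t=0$ to $G(1,\xi)=\nabla s_2(\xi)$.

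Expand $F=\nabla e_1(x+\cdot)$ into Hermite components $F=\sum_lF_l$ under the standard Gaussian measure. By (5), $\mathbb E\|F(z)\|^2\le2+\|x\|^2/d$. Mehler's formula says that the operator $F\mapsto\mathbb E\,F(\alpha\,\cdot+\sqrt{1-\alpha^2}Z)$ multiplies the component of degree $l$ by $\alpha^l$. Apply it to $\nabla^kF$ with $\alpha=(1-t)\rho$ to obtain
$$\nabla_\xi^k(G-a)(t,x)=\sum_{l\ge0}t^k(1-t)^l\rho^l\,\nabla^kF_{k+l}(z).$$
This series is analytic in $t$ near $0$ with values in $L^2$. Therefore
$$\nabla^k(P-a)(x)=\sum_{l\ge0}c_{kl}\,\rho^l\,\nabla^kF_{k+l}(z),$$
where $c_{kl}$ is the sum of the coefficients of $1,t,\dots,t^j$ in $t^k(1-t)^l$.

We have $|c_{kl}|\le2^l$, $c_{00}=1$, and $c_{0l}=0$ for $1\le l\le j$. Since $F_0=\nabla e_2(x)$, orthogonality gives
$$\mathbb E\|P(x)-\nabla s_2(x)\|^2\le(2\rho)^{2j+2}\,\mathbb E\|F\|^2 .$$
The identity $\mathbb E\|\nabla^kF_{k+l}\|^2=\frac{(k+l)!}{l!}\mathbb E\|F_{k+l}\|^2$ gives
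$$\mathbb E[P-a]_x^2\le\sum_{k,l}\binom{k+l}k4^{-k}(2\rho)^{2l}\,\mathbb E\|F_{k+l}\|^2=\sum_i\big(\tfrac14+4\rho^2\big)^i\,\mathbb E\|F_i\|^2\le\mathbb E\|F\|^2 .$$

*Part 2: Estimating the coefficients.* Put $\nu=2-\rho^2$. By the chain rule and the heat equation, the coefficients of $P$ in powers of $\xi-v$ are known linear combinations of the numbers
$$\partial^{\mathbf i}s_\nu(v)=\nu^{-|\mathbf i|/2}\,\mathbb E\big[s(v+\sqrt\nu Z)\,\mathrm{He}_{\mathbf i}(Z)\big],\qquad|\mathbf i|\le2j+1,$$
where $\mathrm{He}_{\mathbf i}$ are the Hermite polynomials. The weights have total size at most $d^{Cj}$.

Define $\hat P$ by replacing these expectations with averages over $T$ independent samples. Since $|s(\xi)|\le2\|\xi\|$, each sample has standard deviation at most $d^{Cj}(1+\|v\|)$. Hence
$$\mathbb E[\hat P-P]_x\le d^{Cj}\,T^{-1/2}\,\mathbb E\big[(1+\|v\|)(1+\|z\|)^j\big].$$
This is at most $d^{-1}(1+\|x\|/\sqrt d)$ for $T=d^{C'j}$ with $C'$ large. Combining it with Part 1 proves the lemma. ∎

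**Lemma 3.** *Let $R\ge1$ and $0<\kappa\le1$, and let $P$ be a known polynomial map of degree at most $j$. Let $x$ be an unknown point within distance $R$ of a known point. Suppose that a query at a unit vector $u$ returns $\langle x,u\rangle$ with error at most $\beta=\kappa^2/(512jR)$. Then $(8jR/\kappa)^{Cj}$ queries suffice to find $\bar x$ such that*
$$\|P(\bar x)-P(x)\|\le\kappa\,[P-b]_x\qquad\text{for every }b\in\mathbb R^d .$$

*Proof.* Put $\gamma=\kappa/(8\sqrt j)$, so that $\beta=\gamma^2/(8R)$. Start with $\bar x$ equal to the known point, and repeat the following round.

*Part 1: Directions in which $P$ is sensitive.* For $1\le k\le j$, let $T_k$ be the linear map that sends a $k$-tensor to its contraction with $\nabla^kP$. Equip its range with the norm $[\cdot]_{\bar x}$. Its Hilbert–Schmidt norm satisfies
$$\|T_k\|^2=\sum_{l\le j-k}\frac{\|\nabla^{k+l}P(\bar x)\|^2}{4^ll!}\le(4j)^k\,[P-b]_{\bar x}^2.\tag{7}$$
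Define
$$V_k=\{w:\|w\|\le R,\ [T_kw^{\otimes k}]_{\bar x}>\gamma^k\|T_k\|\}.$$

Suppose that $w_1,\dots,w_J\in V_k$ have pairwise inner products at most $\gamma^2/2$ in absolute value. The Gram matrix of the tensors $w_i^{\otimes k}$ then has operator norm at most $R^{2k}+J\gamma^{2k}/2$. Consequently,
$$J\gamma^{2k}\le\|T_k\|^{-2}\sum_i[T_kw_i^{\otimes k}]_{\bar x}^2\le R^{2k}+J\gamma^{2k}/2,$$
so $J\le2(R/\gamma)^{2k}$. Choose a maximal such family $U_k$, which requires no queries. Every $w\in V_k$ has $\|w\|>\gamma$. By maximality, it therefore satisfies $|\langle w,w'\rangle|>\gamma^2/2$ for some $w'\in U_k$.

*Part 2: Removing these directions.* For each $w'\in\bigcup_kU_k$, query $u=w'/\|w'\|$ to get an estimate $\alpha_u$ of $\langle x-\bar x,u\rangle$. If some $|\alpha_u|\ge3\beta$, replace $\bar x$ by $\bar x+\alpha_uu$ for one such $u$ and begin a new round. This lowers $\|x-\bar x\|^2$ by at least $3\beta^2$. There are thus at most $1+R^2/\beta^2$ rounds, which gives the query bound.

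In the last round, $w=x-\bar x$ satisfies $|\langle w,w'\rangle|<4\beta R=\gamma^2/2$ for all $w'$. Hence $w$ lies in none of the sets $V_k$. Taylor's formula and (7) give
$$[P(\cdot+w)-P]_{\bar x}\le\sum_{k\ge1}\frac{(2\gamma\sqrt j)^k}{k!}\,[P-b]_{\bar x}\le\frac\kappa2\,[P-b]_{\bar x}.$$
The triangle inequality now yields $[P-b]_{\bar x}\le2[P-b]_x$. The left side of the display is at least $\|P(x)-P(\bar x)\|$, which proves the claim. ∎

### 3.5 Computational procedure

The high-fidelity model is used only to produce noisy observations of $a$. The next lemma is proved in Appendix A. Its second part is needed only in Section 4.

**Lemma 4.** *Let $\|a\|\le r$ with $r$ known, and let $\sigma>0$ and $0<\eta\le\frac12$. A vector whose law is within total variation distance $\eta$ of $N(a,\sigma^2I)$ can be generated from*

*(a) $C\big(1+r^2/(\sigma\eta)^2\big)$ exact measurements, or from*

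*(b) $C(1+r^2/\sigma^2)\log\big((2+r/\sigma)/\eta\big)$ exact measurements.*

Algorithm 1 imitates (6) and uses the same observation in all of its steps.

> **Algorithm 1: Averaging steered by one observation**
>
> *Input:* integers $K,j$, and $\hat a=a+\sigma z$ with $\sigma=\frac14K^{-1-3/j}$.
>
> For $k=1,\dots,K$:
>
> 1. Draw $\lambda_k$ and $\zeta_k$ as in Lemma 1. Set $t_k=(k-1)\lambda_k$ and $y_k=\zeta_k-\lambda_k\sum_{i<k}g_i$.
> 2. Compute $\hat P_k$ by Lemma 2, with $v=y_k+t_k\hat a$ and $\rho=t_k\sigma$.
> 3. Apply Lemma 3 to $\hat P_k$ and the unknown point $\hat X_k=y_k+t_ka$. Start from $y_k$, with $R=K$ and $\kappa=K^{-3}$. Answer each query $u$ by $\langle y_k,u\rangle+t_ks(u)$.
> 4. Set $g_k=\hat P_k(\bar x)$.
>
> *Return* $b=\frac1K\sum_kg_k$.

**Proposition 1.** *Let $d\ge d_0$, $\|a\|\le1$, $1\le j\le\log d$ and $1\le K\le d^{1/17}$, and let $z$ be standard Gaussian. Algorithm 1 uses at most $d^{Cj}$ values of $s$. For $0<\eta<1$,*
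$$\mathbb P\big(\|b-a\|>8/\sqrt{\eta K}\big)\le\eta+C/K .$$

*Proof.* The answers in step 3 have error at most $K/\sqrt d$. This is at most $\beta$, because $512jK^8\le\sqrt d$ for $d\ge d_0$. So Lemma 3 applies, and the bound on the number of evaluations follows. The lemma also gives
$$\|g_k-\nabla s_2(\hat X_k)\|\le\|\hat P_k(\hat X_k)-\nabla s_2(\hat X_k)\|+K^{-3}[\hat P_k-a]_{\hat X_k}=:\mathcal E_k(\hat X_k).$$

In step 2 we have $v=\hat X_k+\rho z$. Thus, apart from its argument, $\mathcal E_k$ depends only on $\lambda_k$, on $z$, and on the Monte Carlo samples of step $k$. For fixed $x$ and $\lambda_k$, Lemma 2 and $\rho\le\frac14K^{-3/j}$ give
$$\mathbb E\,\mathcal E_k(x)\le CK^{-3}\big(1+\|x\|/\sqrt d\big).\tag{8}$$

We cannot substitute $\hat X_k$ into (8), since it depends on $z$. Instead, we couple the algorithm to the process (6). Put $\hat S_k=\sum_{i\le k}(g_i-a)$, so that $\hat X_k=\zeta_k-\lambda_k\hat S_{k-1}$. Use the same $\lambda_k$ in both processes. Given $z$, $\lambda_k$ and the past of both, couple
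$$\hat X_k\sim N(-\lambda_k\hat S_{k-1},I)\qquad\text{and}\qquad X_k\sim N(-\lambda_kS_{k-1},I)$$
so that they differ with probability at most $\|\hat S_{k-1}-S_{k-1}\|$. Draw the Monte Carlo samples of step $k$ afterwards.

The conditional law of $(\lambda_k,X_k)$ depends only on $X_1,\dots,X_{k-1}$. Hence the sequence $(\lambda_k,X_k)_k$ is independent of $z$. By (8) and Lemma 1, the sum $W=\sum_{k\le K}\mathcal E_k(X_k)$ satisfies $\mathbb EW\le CK^{-2}$.

As long as the two processes have chosen the same points, $\|\hat S_k-S_k\|\le W$. The probability that they ever choose different points is therefore at most $K\,\mathbb EW\le C/K$. By Markov's inequality, outside an event of probability $\eta+C/K$,
$$K\|b-a\|=\|\hat S_K\|\le\|S_K\|+W\le\sqrt{40K/\eta}+1\le8\sqrt{K/\eta}.\qquad∎$$

*Proof of Theorem 2.* For a small constant $\eta_0$, put
$$r_i=\frac{8^i}{2\sqrt N},\qquad\eta_i=2^{-i}\eta_0,\qquad K_i=\Big\lceil\frac{64}{\eta_ir_i^2}\Big\rceil .$$
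Run one stage for each $i\ge0$ with $r_i<1$, in decreasing order of $i$. Stage $i$ begins with a residual satisfying $\|a\|\le\min\{1,r_{i+1}\}$. It generates $\hat a$ by Lemma 4(a) with $\eta=\eta_i$, runs Algorithm 1 with $K=K_i$, and subtracts the result.

Since $K_i\le CN\le d^{1/17}$, Proposition 1 applies. The new residual has norm at most $r_i$, except with probability $2\eta_i+C/K_i\le C\eta_i$. For small $\eta_0$ these probabilities sum to at most $0.1$. A stage that exceeds its evaluation budget after an earlier failure is stopped.

The number of exact measurements in stage $i$ is at most
$$C\big(1+r_{i+1}^2K_i^{2+6/j}\eta_i^{-2}\big)\le C\,r_i^{-2}\eta_i^{-4}N^{6/j}\le C\,4^{-i}N^{1+6/j}.$$
Summing over $i$ bounds $n$. There are $O(\log d)$ stages, so $M\le d^{Cj}$.

Let $\hat\mu$ be $2\Delta$ times the sum of all estimates. Then $\|\hat\mu-\mu\|\le2\Delta r_0=\Delta/\sqrt N$. Finally, $1+\chi^2(N(\mu,I)\,\|\,N(\hat\mu,I))=e^{\|\hat\mu-\mu\|^2}$. ∎

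### 3.6 Discussion of the total high-fidelity cost

In the following corollary, a guarantee must hold with probability at least $0.9$ for every pair satisfying Assumptions 1 and 2.

**Corollary 1.** *Let $d\ge d_0$ and $\log M\ge C\log^2d$.*

*(i) If $\log M\le n\le d^{1/20}$ and $Cn\le\Delta^2\le nd$, the smallest value of $\log(1+\chi^2(p\,\|\,q))$ that an $(n,M)$-procedure can guarantee is $\Theta(\Delta^2/n)$.*

*(ii) If $\Delta\le d^{1/40}$, $\log M\le c\Delta^2/\log d$ and $0<\epsilon\le1$, the smallest total $n+m$ that is guaranteed to meet the tolerance $\epsilon$ is*
$$\Theta\Big(\frac1\epsilon+\frac{\Delta^2}{\log(2+\epsilon\Delta^2)}\Big).$$
*In the same range, deterministic training needs $n+m>d/2$, and training with $n=0$ needs $m\ge e^{\Omega(\Delta^2/\log M)}$.*

*Proof.* Part (i) follows from Theorem 1 and from Theorem 2 with $j=\lfloor\log d\rfloor$ and $N=cn$.

For (ii), put $\ell=\log(2+\epsilon\Delta^2)\le\log d$. Theorem 2 with the same $j$ and $N=\Delta^2/\max\{1,\ell/2\}$ gives $n\le C\Delta^2/\ell$ and
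$$m\le C\epsilon^{-1}\sqrt{2+\epsilon\Delta^2}\le C\big(\epsilon^{-1}+\Delta^2/\ell\big).$$
Conversely, $m\ge4/\epsilon$ always. If $n\le c\Delta^2/\ell$ with $c$ small, then (2) gives $1+\chi^2\ge e^{\ell-C}$, and hence $m\ge e^{-C}\Delta^2$.

For deterministic training with $n\le d/2$, and for any training with $n=0$, Theorem 1 gives $\log m=\Omega(\Delta^2/\log M)$. For small $c$ this is at least $\log d$. ∎

In [1], the surrogate error enters the number of high-fidelity evaluations through a factor $e^{\tau_0\delta}$ that multiplies $1/\epsilon$. In the range of Corollary 1(ii), it enters through an additive term of order at most $\tau_0\delta^2d$. The price is a large number of surrogate evaluations.

## 4 Bayesian inverse problems

We now let the covariance be unknown as well. Section 4.1 states the result. Section 4.2 proves it with a matrix version of Lemma 1, using a fresh noisy observation in every step.

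### 4.1 Linear inverse problems

Consider a standard Gaussian prior, a linear parameter-to-observable map $\mathcal F$, and Gaussian noise with covariance $\Gamma$. The posterior is $N(\mu,H^{-1})$ with $H=I+\mathcal F^T\Gamma^{-1}\mathcal F\succeq I$. The surrogate map may be nonlinear. Fitting this posterior by high-fidelity finite differences takes order $d^2$ evaluations.

**Theorem 3.** *Let $p=N(\mu,H^{-1})$ with $H\succeq I$ and $\mu^TH\mu\le d$. Let Assumption 1 hold with $\tau_0=d$ and $\Delta=\delta d\ge3$. For every $d$ there is a randomized $(n,M)$-procedure with*
$$n\le C\Delta^4\log^C\Delta,\qquad M\le Cd^2\Delta^2\log^C\Delta,$$
*that outputs a Gaussian $q$ satisfying $\chi^2(p\,\|\,q)\le1$ with probability at least $0.9$. Its arithmetic cost is polynomial in $d$ and $\Delta$.*

The targets of Theorem 1 belong to this class. Hence $n\ge c\Delta^2$ is necessary when $C\le\Delta\le\sqrt d$ and $\log M\le c\Delta^2$. We do not close the gap between $\Delta^2$ and $\Delta^4$ for unknown covariance.

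### 4.2 Fitting the mean and the covariance

*Proof of Theorem 3.* Put $\Lambda=C_1\log^2\Delta$ with $C_1$ large. If $d<4000\Lambda\Delta^2$, determine $\Phi$ exactly from $(d+1)(d+2)/2$ values. We may therefore assume $d\ge4000\Lambda\Delta^2$.

*Part 1: Halving the error of a matrix.* Let $D\in\mathbb R^{d\times d'}$ with $d'\in\{1,d\}$. Suppose that we can measure $y^TDx$ exactly, and that the surrogate provides
$$s(x,y)=y^TDx+e(x,y),\qquad|e(x,y)|\le\|x\|\|y\|/\sqrt{dd'}.\tag{9}$$
The values of $s$ on pairs of coordinate vectors estimate $D$ to within $1$. After subtracting the current estimate, assume $\|D\|\le r$ with $1/(60\Delta)\le r\le1$. Set $K=\lceil\Lambda/r^2\rceil\le d$.

We construct estimates $g_1,\dots,g_K$ of $D$, and write $S_k=\sum_{i\le k}(g_i-D)$. In step $k$, take independent standard Gaussians $x,x',\zeta$ and a uniform $\lambda\in[0,1]$, and put
$$X=\lambda x+\sqrt{1-\lambda^2}\,x',\qquad Y=\zeta-S_{k-1}x .$$
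Let $g_k$ be the average, over $dd'$ independent standard Gaussian pairs $(Z,Z')$, of
$$\frac14\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'\,s(X+\alpha Z,\,Y+\alpha'Z')\;Z'Z^T .$$
With $\bar e(x,y)=\mathbb E\,e(x+Z,y+Z')$, the mean of $g_k-D$ given $(X,Y)$ is $\nabla_y\nabla_x^T\bar e(X,Y)$.

Condition on $S=S_{k-1}$. For fixed $\lambda$, the pair $(X,Y)$ is Gaussian. Its marginals do not depend on $\lambda$, and $\mathbb E\,YX^T=-\lambda S$. Gaussian integration by parts gives
$$\frac d{d\lambda}\mathbb E\,\bar e(X,Y)=-\big\langle S,\ \mathbb E\,\nabla_y\nabla_x^T\bar e(X,Y)\big\rangle .$$
Integrating over $\lambda$ and using (9) at the endpoints, we get $\mathbb E\langle g_k-D,S\rangle\le C(1+\|S\|^2/d)$.

The same bound holds for $\mathbb E\|g_k-D\|^2$. For the conditional mean, this follows from Bessel's inequality and (9). For the variance, note that the scalar multiplying $Z'Z^T$ is $Z'^TDZ$ plus a signed average of four values of $e$. By Hölder's inequality and Gaussian moment bounds, each of the $dd'$ terms has second moment at most $Cdd'(1+\|S\|^2/d)$.

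As in Lemma 1, it follows that $\mathbb E\|S_K\|^2\le CK$. The average of the $g_k$ is thus within $r/2$ of $D$, except with probability $C/\Lambda$.

To generate $Y$, draw a sample of $N((k-1)Dx,I)$ and subtract $\sum_{i<k}g_ix$. Except with probability $K^{-2}$, we have $\|Dx\|\le Cr\sqrt{\log K}$. Lemma 4(b) with $\eta=K^{-2}$ then supplies the sample from $CK^2r^2\log^2K$ exact measurements.

In total, one halving uses $C\Delta^4\log^C\Delta$ exact measurements and $4dd'K$ values of $s$. It fails with probability at most $C/\Lambda$, where this $C$ does not depend on $C_1$.

*Part 2: The covariance.* For unit vectors $u,v$,
$$4d\;v^THu=\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'\,\Phi\big(\sqrt d(\alpha u+\alpha'v)\big).$$
Replacing $\Phi$ by $\Phi_h$ changes the right side by at most $12\delta d$. By homogeneous extension, (9) holds for $D=H/(3\Delta)$. After $O(\log\Delta)$ halvings and symmetrization, we have a symmetric $B$ with $\|B-H\|\le0.1$.

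*Part 3: The mean.* If $\|b\|\le2\sqrt d$, central differences of length $\sqrt d$ at $b$ give (9) for $D=\nabla\Phi(b)/(6\Delta)$ and $d'=1$. Given an estimate $g$ of $\nabla\Phi(b)=H(b-\mu)$, set $b'=b-B^{-1}g$. In the norm $\|w\|_H^2=w^THw$,
$$\|b'-\mu\|_H\le\tfrac19\|b-\mu\|_H+\tfrac{10}9\|g-\nabla\Phi(b)\| .$$

Start at $b=0$. Take $O(\log d)$ steps with the coordinatewise surrogate estimate, whose error is at most $6\Delta$. This gives $\|b-\mu\|_H\le8\Delta$. Then take $O(\log\Delta)$ steps in which Part 1 reduces the gradient error to $0.1$. This gives $\|b-\mu\|_H\le0.2$. Throughout, $\|b-\mu\|_H\le\sqrt d$, so $\|b\|\le2\sqrt d$ as required.

There are $O(\log^2\Delta)$ halvings in all. For large $C_1$, all of them succeed with probability at least $0.9$.

Output $q=N(b,B^{-1})$. Let $1+\varepsilon_i$ be the eigenvalues of $H^{-1/2}BH^{-1/2}$, so that $\sum_i\varepsilon_i^2\le0.01$. Let $w_i$ be the coordinates of $H^{1/2}(b-\mu)$ in its eigenbasis. A Gaussian integral gives
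$$1+\chi^2(p\,\|\,q)=\prod_i(1-\varepsilon_i^2)^{-1/2}\exp\Big(w_i^2\,\frac{1+\varepsilon_i}{1-\varepsilon_i}\Big)<2.\qquad∎$$

## A Proof of Lemma 4

(a) Measure $y_i=\langle a,z_i\rangle$ for $J$ independent standard Gaussian vectors $z_i$, and put $V=\|y\|^2/J^2$. Output
$$\frac1J\sum_iy_iz_i+\sqrt{(\sigma^2-V)_+}\;Z .$$
This is exact for $a=0$. Otherwise put $Q=\|y\|^2/(J\|a\|^2)$, so that $JQ$ is chi-squared with $J$ degrees of freedom.

Given $y$, and provided $V\le\sigma^2/2$, the output is Gaussian with mean $Qa$. Its variance is $\sigma^2-V$ along $a$ and $\sigma^2$ in every orthogonal direction. A one-dimensional comparison bounds its total variation distance from $N(a,\sigma^2I)$ by
$$|Q-1|\,r/\sigma+CV/\sigma^2 .$$
With $C\ge2$, this bound holds trivially when $V>\sigma^2/2$. Since $\mathbb E|Q-1|\le\sqrt{2/J}$ and $\mathbb EV\le r^2/J$, it suffices to take $J=\lceil Cr^2/(\sigma\eta)^2\rceil$.

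(b) By scaling, assume $\sigma=1$. With $C_2$ large, put
$$\ell=\log\big((2+r)/\eta\big),\qquad J=\lceil C_2(1+r^2)\ell\rceil,\qquad a'=a/\sqrt J .$$
Propose a standard Gaussian $z$ and measure $\langle a',z\rangle$. Reject if this exceeds $1$, and otherwise accept with probability $e^{\langle a',z\rangle-1}$.

An accepted point has the law $N(a',I)$ conditioned on $\langle a',z\rangle\le1$. Since $\|a'\|^2\le1/(C_2\ell)$, the excluded event has probability at most $e^{-C_2\ell/8}\le\eta/(2J)$.

The acceptance probability is at least $1/(2e)$. Hence $CJ$ proposals yield $J$ accepted points, except with probability $e^{-J}\le\eta/2$. The sum of these points divided by $\sqrt J$ has law within total variation distance $\eta$ of $N(a,I)$. ∎
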